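# Weights and Learning Time for Perceptrons of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptron of order $d$ computes the sign of a polynomial of degree at most $d$ in $n$ Boolean variables. Let $W(n,d)$ be the size of the integer weights it needs in the worst case, and put $D=\binom{n-1}{d}$. We prove that $\log W(n,d)=\Theta(D\log D)$, with absolute constants, for all large $n$ and all $1\le d\le n-2$. If in addition $d$ or $n-d$ is $o(n)$, then $\log W(n,d)=(\frac12+o(1))D\log D$. For $1\le d\le n-2$, the perceptron algorithm started at zero needs $W(n,d)^{2+o(1)}$ iterations on the hardest function, however the examples are chosen. Maximized over $d$, a weight needs $\Theta(\sqrt n\,2^n)$ bits. The previous bounds were $\Omega(2^{2n/5})$ and $O(n2^n)$.

## 1 Introduction

The perceptrons of [Minsky and Papert, 1969] take a weighted vote among predicates, each of which inspects at most $d$ of the $n$ inputs. The number $d$ is the *order*. We ask how large the weights of such a machine may have to be, and how long it may take to learn them.

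Let $Q_n=\{0,1\}^n$, with points identified with subsets of $\{1,\dots,n\}$. Let $P_d$ be the space of real functions on $Q_n$ spanned by the monomials $x_S=\prod_{i\in S}x_i$ with $|S|\le d$. We write

$$N=\dim P_d=\sum_{k\le d}\binom nk,\qquad D=\binom{n-1}{d}.$$

DEFINITION 1. *A polynomial $p$ represents $f:Q_n\to\{-1,1\}$ if $f(a)p(a)>0$ for all $a$. If some $p\in P_d$ represents $f$, we say that $f$ has order at most $d$. In that case $W(f,d)$ is the least $W$ such that $f$ is represented by a member of $P_d$ with integer coefficients of absolute value at most $W$. The maximum of $W(f,d)$ over these $f$ is $W(n,d)$.*

To learn $f$, the perceptron algorithm of order $d$ proceeds as follows.

> Put $p=0$.
> While there is a point $a$ with $f(a)p(a)\le0$, select one,
> and add $f(a)\,x_S(a)$ to the coefficient of $x_S$ for every $|S|\le d$.

We denote by $i_{\min}(f,d)$ and $i_{\max}(f,d)$ the least and the greatest number of iterations over all ways of selecting the points.

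Order one is well understood. The bound $W(n,1)\le n^{(1/2+o(1))n}$ goes back to [Muroga et al., 1961]. In [Sundgot and Gulliksen], a construction with Hadamard matrices shows that both the weights and $i_{\min}$ can grow like $n^{\Omega(n)}$, contrary to a conjecture of Minsky and Papert. The exponent $\frac12$ is attained in [Håstad, 1994] when $n$ is a power of two, and in [Alon and Vu, 1997] for all $n$.

Much less has been known for higher orders. For fixed $d$, [Podolskii, 2009] proves $\log W(n,d)=\Omega_d(n^d\log n)$, and another proof is given in [Babai et al., 2021]. The constant obtained, as recorded in [Podolskii, 2013], is $1/(2(2d)^d)$, while the determinant upper bound has the constant $1/(2(d-1)!)$. These differ by a factor 16 for $d=2$, and the factor grows exponentially with $d$. For $\max_d\log W(n,d)$, the best bounds we know of are $\Omega(2^{2n/5})$ and $O(n2^n)$, both in [Podolskii, 2013].

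We show that, for large $n$ and uniformly in $1\le d\le n-2$,

$$\log W(n,d)=\Theta(D\log D),\tag{1}$$

and that within this range

$$\log W(n,d)=\left(\tfrac12+o(1)\right)D\log D\qquad\text{if }\min(d,n-d)=o(n).\tag{2}$$

In particular $\log W(n,d)\sim n^d\log n/(2(d-1)!)$ for every fixed $d$. At $d=\lfloor n/2\rfloor$, a single weight can require a number of bits that exceeds the length of the truth table by a factor of order $\sqrt n$. We do not determine the constant in (1) when $d/n$ stays away from 0 and 1.

Section 2 contains the upper bounds, which use classical arguments. The lower bounds occupy sections 3 to 5. In section 3 we divide the variables into blocks, and place in each block a Hadamard construction adapted from [Sundgot and Gulliksen]. This gives many small configurations, called amplifiers, each of which can force one value of a polynomial to be much larger than another. When $d$ is large, the amplifiers of different blocks overlap. We keep the overlap small by merging two amplifiers into one of the same size and twice the gain. In section 4 we connect the amplifiers in series, and in section 5 we choose the parameters. Section 6 treats the perceptron algorithm.

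The general plan of passing a growing value along a path of monomials is due to [Podolskii, 2009]. That argument uses $d$ blocks and only monomials with one variable from each block. To reach (1) and (2) we must also use the other monomials, and each monomial must benefit from many blocks at once.

| SYMBOL | DESCRIPTION |
|---|---|
| $\log$ | logarithm to base 2. |
| $0$ | the number 0, and also the origin of a cube. |
| $R^C$ | the space of all real functions on the set $C$. |
| $P_k$ | polynomials of degree at most $k$ on the cube under discussion. |
| $g[k]$ | the coefficient of $t^k$ in the polynomial $g(t)$. |
| $g\preceq h$ | $g[k]\le h[k]$ for all $k$. |
| $o(1)$ | a quantity tending to 0 as $n\to\infty$. |

## 2 Upper bound of $W$

Let $M$ be the $2^n\times N$ matrix with entries $x_S(a)$, where $a\in Q_n$ and $|S|\le d$. For a set $B$ of $N$ points, let $\Delta(B)$ be the absolute value of the determinant formed by the corresponding rows. Let $\Delta(n,d)$ be the largest of these numbers.

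Suppose $\Delta(B)\ne0$ and $b\in B$. There is a unique $\ell_b\in P_d$ which is 1 at $b$ and 0 on the rest of $B$. We call it a *Lagrange polynomial*. By Cramer's rule,

$$|\ell_b(a)|=\Delta\big((B\setminus\{b\})\cup\{a\}\big)/\Delta(B)\qquad\text{for }a\notin B.\tag{3}$$

Let $\kappa(n,d)\ge1$ be the largest absolute value taken by any Lagrange polynomial. In linear programming this is called the circuit imbalance of $P_d$; see [Ekbatani et al., 2022], where its invariance under duality is also discussed. The choice of signs in the next proof is the one used for order one in the papers cited above.

LEMMA 2. *For $0\le d\le n$ we have $\kappa(n,d)/N\le W(n,d)\le 2^dN\Delta(n,d)$.*

*Proof.* Choose $B$ and $a$ with $\max_b|\ell_b(a)|=\kappa(n,d)$. Take $p_0\in P_d$ with $p_0(b)=\pm1$ and $p_0(b)\ell_b(a)\ge0$ for all $b\in B$. After adding a small constant, $p_0$ has no zeros and represents some $f$. Any $p\in P_d$ with integer coefficients that represents $f$ satisfies

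$$p(a)=\sum_{b\in B}p(b)\ell_b(a)\ge\sum_{b\in B}|\ell_b(a)|\ge\kappa(n,d).$$

This gives the first inequality.

Now let $f$ be any function of order at most $d$. The polyhedron $\{p\in P_d:fp\ge1\}$ is nonempty and contains no line, so it has a vertex $p$. This vertex agrees with $f$ on a set $B$ with $\Delta(B)\neq0$. The polynomial $\Delta(B)p$ has integer coefficients, and by (3) its values are at most $N\Delta(n,d)$ in absolute value. Each coefficient is an alternating sum of at most $2^d$ values. □

LEMMA 3. *For $0\le d\le n-1$, both $\Delta(n,d)$ and $\kappa(n,d)$ are unchanged when $d$ is replaced by $n-1-d$.*

*Proof.* The square matrix $(x_S(a))$, taken over all $a$ and $S$, has determinant 1. Its inverse has the entry $(-1)^{|S|-|a|}$ in position $(S,a)$ if $a\subseteq S$, and 0 otherwise. These signs can be removed by scaling rows and columns. Writing a bar for the complement, we have $a\subseteq S$ exactly when $x_{\bar S}(\bar a)=1$, and $|S|>d$ exactly when $|\bar S|\le n-1-d$.

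Jacobi's theorem on complementary minors therefore shows that $\Delta(B)$, computed in degree $d$, equals $\Delta(\{\bar a:a\notin B\})$, computed in degree $n-1-d$. This correspondence preserves the relation of differing in one point, so (3) gives the assertion about $\kappa$. □

The number $D$ has the same symmetry.

THEOREM 4. *For $0\le d\le n$,*

$$\log W(n,d)\le\tfrac12nD+2n.\tag{4}$$

*For $1\le d\le n-2$ we have $\log W(n,d)=O(D\log D)$ with an absolute constant. If also $\min(d,n-d)=o(n)$, then $\log W(n,d)\le(\frac12+o(1))D\log D$.*

*Proof.* Lemma 2 gives $\log W\le\log\Delta+2n$. By the Cauchy–Binet formula, $\Delta^2\le\det(M^tM)$. This determinant does not change if each $x_S$ is replaced by $\prod_{i\in S}(x_i-\frac12)$. The new columns are orthogonal, with squared lengths $2^{n-2|S|}$. Hence

$$2\log\Delta\le\sum_{k\le d}(n-2k)\binom nk=nD,$$

which proves (4).

For $1\le d\le n-2$ we have $D\ge n-1$, so $n=o(D\log D)$ and it is enough to bound $\log\Delta$. By Lemma 3 we may assume $d\le(n-1)/2$. If $d>n/3$, then $\log D\ge d>n/3$, and the bound just proved is $O(D\log D)$. If $d\le n/3$, we use Hadamard's inequality $\log\Delta\le\frac12N\log N$. In this case $N\le3D$, and $N=(1+o(1))D$ when $d=o(n)$. □

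## 3 Amplifiers in parallel

Consider an ordered partition of a cube $Q_m$ into nonempty *cells*. For a cell $C$, put

$$F_k(C)=\{\,p|_C:\ p\in P_k,\ p\text{ vanishes on all cells before }C\,\}.$$

These spaces increase from $F_{-1}(C)=0$ to $F_m(C)=R^C$. The *level* of $C$ is the least $k$ with $F_k(C)\ne0$. Restricting to one cell after another shows that

$$\sum_C\dim F_k(C)=\dim P_k.\tag{5}$$

Equivalently, the polynomials $H_C(t)=\sum_k(\dim F_k(C)-\dim F_{k-1}(C))\,t^k$ add up to $(1+t)^m$.

We may split a cell $C$ into ordered parts without affecting the other cells. For a part $C'$, the space $F_k(C')$ consists of the restrictions of those members of $F_k(C)$ which vanish on the earlier parts.

LEMMA 5. *Given ordered partitions of $Q_m$ and $Q_{m'}$, order the cells $C\times C'$ of $Q_{m+m'}$ lexicographically. Then*

$$F_k(C\times C')=\sum_iF_i(C)\otimes F_{k-i}(C').$$

*Proof.* If $p$ vanishes before $C$ and $p'$ vanishes before $C'$, their product vanishes before $C\times C'$. So the right side is contained in the left. By choosing bases adapted to the two chains of subspaces, we see that the right side has dimension $\sum_{i\le k}(H_CH_{C'})[i]$. The sum of these numbers over all $C,C'$ is $\sum_{i\le k}\binom{m+m'}{i}$. By (5), none of the inclusions can be strict. □

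DEFINITION 6. *An amplifier of level $k$ is a cell $Y=\{u,y,v,z\}$ of level $k$, with four labelled points, such that $\dim F_k(Y)=2$, $F_{k+1}(Y)=R^Y$, and*

$$[ab]=f_1(a)f_2(b)-f_1(b)f_2(a)\ne0\qquad\text{for distinct }a,b\in Y,$$

*where $f_1,f_2$ is a basis of $F_k(Y)$. Its cross-ratio is*

$$\mathcal R(Y)=\left|\frac{[uz]\,[vy]}{[uy]\,[vz]}\right|.$$

*A scheme is an ordered partition of a cube into single points and amplifiers, with first cell $\{0\}$, in which each amplifier $Y$ is assigned a gain $g_Y>0$ satisfying $\mathcal R(Y)\ge16\cdot4^{g_Y}$.*

The cross-ratio does not depend on the basis. It is also unchanged if the values at one of the four points are multiplied by a nonzero constant. In a scheme, every cell except the first has level at least 1.

To a scheme on $Q_m$ we attach the polynomials

$$h(t)=\sum_{\text{single points }a}t^{\operatorname{level}(a)},\qquad c(t)=\sum_Yt^{\operatorname{level}(Y)},\qquad g(t)=\sum_Yg_Y\,t^{\operatorname{level}(Y)}.$$

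From (5) we get

$$h(t)+2(1+t)c(t)=(1+t)^m.\tag{6}$$

Our first scheme uses the feedback through a Hadamard matrix and a shift found in Lemma 7 of [Sundgot and Gulliksen]. We rewrite it so that the equations have coefficients 0 and 1 without doubling the number of variables.

LEMMA 7. *Let $s\ge16$ be a power of two, and put*

$$m_0=2s+2,\qquad\Gamma=(s-1)\log(s/4)-2.$$

*There is a scheme on $Q_{m_0}$ with $c(t)=t$ and $g(t)=\Gamma t$.*

*Proof.* Take a Hadamard matrix with rows $e_0,\dots,e_{s-1}\in\{-1,1\}^s$, where $e_0=(1,\dots,1)$. Put $A_{ij}=(1+e_{ij})/2\in\{0,1\}$. Consider the linear forms

$$\ell=\sum_{j=1}^s\xi_jx_j+\sum_{i=0}^{s-1}\eta_ix'_i+\gamma x''+\delta x'''$$

whose coefficients satisfy

$$\sum_j\xi_j=0,\qquad \xi_j+\gamma+\sum_{i=1}^{s-1}A_{ij}\eta_{i-1}=0\quad(1\le j\le s),\qquad \eta_i+\sum_jA_{ij}\xi_j=0\quad(1\le i<s).$$

Each of these $2s$ equations says that $\ell$ vanishes at a point of the cube with $x'''=0$. The first two groups are equivalent to

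$$\gamma=-\tfrac12\sum_{i=1}^{s-1}\eta_{i-1},\qquad\xi=-\tfrac12\sum_{i=1}^{s-1}\eta_{i-1}e_i.$$

The third group then becomes $\eta_i=(s/4)\eta_{i-1}$. Thus $\eta_0$ and $\delta$ are free and determine the other coefficients. In particular the equations are independent, so the $2s$ points are distinct and nonzero.

Let $Y$ consist of the four points where $x'''=1$, the variables $x'_0$ and $x'_{s-1}$ are arbitrary, and all other variables vanish. List the origin, then the $2s$ points, then $Y$, and then the remaining points. On $Y$ we have

$$\ell=\delta+\eta_0(x'_0+Gx'_{s-1}),\qquad G=(s/4)^{s-1}.$$

So $Y$ has level 1 and $\dim F_1(Y)=2$. Label $u,y,z,v$ so that $x'_0+Gx'_{s-1}$ takes the values $0,1,G,G+1$ at these points. Then all brackets are nonzero, and $\mathcal R(Y)=G^2=16\cdot4^\Gamma$.

Finally, take the solution $\ell$ with $\eta_0=1$ and $\delta=0$. The polynomials $x'''$, $x'''x'_0$, $x'''x'_{s-1}$ and $x'_0\ell$ vanish before $Y$, and their restrictions span $R^Y$. Hence $F_2(Y)=R^Y$. □

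The *product* of two schemes is obtained from Lemma 5. An amplifier times a single point, in either order, is an amplifier with the same cross-ratio, and the levels add. We give it the same gain. A product of two amplifiers is split into single points. With the obvious notation,

$$c=c_1h_2+h_1c_2,\qquad g=g_1h_2+h_1g_2.\tag{7}$$

Gain is lost wherever two amplifiers meet, and in a long product nearly all of it would disappear. The next lemma is the remedy. It makes the amplifiers rarer and loses no gain.

LEMMA 8 (**Merging Lemma**). *From a scheme on $Q_m$ with polynomials $c$ and $g$, one can construct a scheme on $Q_{m+2}$ with polynomials $(1+t+t^2)\,c$ and $(1+t)^2g$.*

*Proof.* Apply Lemma 5 with $Q_2$ as a single cell, and call its variables $x,x'$. Split the cells $\{a\}\times Q_2$ into single points, keeping the origin first.

Let $Y$ be an amplifier of level $k$, and put $K=F_k(Y)$ and $E=R^Y$. The cell $Y\times Q_2$ has level $k$, and

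$$F_k=K,\qquad F_{k+1}=E+Kx+Kx',\qquad F_{k+2}=E+Ex+Ex'+Kxx',$$

while $F_{k+3}$ contains all functions. Split this cell in the following order:

1. the cell $Y_0=\{(u,00),(y,10),(v,00),(z,00)\}$;
2. the single points $(u,11)$ and $(y,01)$;
3. the cell $Y_1=\{(v,10),(z,10),(v,01),(z,01)\}$;
4. the single points $(u,10)$ and $(y,00)$;
5. the cell $Y_2=\{(u,01),(y,11),(v,11),(z,11)\}$.

In each $Y_i$ the points receive the labels $u,y,v,z$ in the order written. We show that $Y_i$ is an amplifier of level $k+i$, and that the gains $g_Y$, $2g_Y$, $g_Y$ are admissible.

The cell $Y_0$ has one point above each point of $Y$. So $F_k(Y_0)$ is a copy of $K$, and $F_{k+1}(Y_0)=R^{Y_0}$. This settles $Y_0$, and shows that $F_k(Y_1)=0$.

A function $f_0+f_1x+f_2x'$ in $F_{k+1}$ vanishes on $Y_0$ exactly when $f_0(u)=f_0(v)=f_0(z)=0$ and $f_0(y)=-f_1(y)$. It vanishes also at the next two points exactly when

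$$f_2(u)=-f_1(u),\qquad f_2(y)=f_1(y).\tag{8}$$

Use $(\xi,\eta)=(f_1(u),f_1(y))$ as coordinates on $K$. Up to nonzero constant factors, $f_1(v)$ and $f_1(z)$ equal $\xi+\rho\eta$ and $\xi+\sigma\eta$, for some distinct nonzero numbers $\rho,\sigma$. In these terms $\mathcal R(Y)=|\sigma/(\sigma-\rho)|$. The values on $Y_1$ are $f_1(v),f_1(z),f_2(v),f_2(z)$. By (8) they are, up to nonzero constant factors,

$$\xi+\rho\eta,\qquad\xi+\sigma\eta,\qquad\xi-\rho\eta,\qquad\xi-\sigma\eta.$$

We have $|(\sigma+\rho)/(\sigma-\rho)|\ge2\mathcal R(Y)-1\ge\mathcal R(Y)$. Hence these four forms are pairwise independent, and

$$\mathcal R(Y_1)=\left(\frac{\sigma+\rho}{\sigma-\rho}\right)^2\ge\mathcal R(Y)^2\ge16\cdot4^{2g_Y}.$$

The points up to and including $Y_1$ contain at most three corners of each square $\{a\}\times Q_2$. Members of $E+Ex+Ex'$ take arbitrary values on such a set, so $F_{k+2}(Y_1)=R^{Y_1}$.

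Exactly three corners of each square precede $Y_2$, so $F_{k+1}(Y_2)=0$. For each $f\in K$ there is a unique member of $E+Ex+Ex'+fxx'$ vanishing at these corners. Its alternating sum over the square above $a$ is $f(a)$, so its values on $Y_2$ are $-f(u),f(y),f(v),f(z)$. Thus $Y_2$ is an amplifier of level $k+2$ with $\mathcal R(Y_2)=\mathcal R(Y)$. □

We now alternate products and merging.

LEMMA 9. *Let $s,m_0,\Gamma$ be as in Lemma 7. Let $0<\alpha<1$, let $L_0\ge1$ and $J\ge0$ be integers, and put*

$$\tau=\frac\alpha{1-\alpha},\qquad\nu=\left\lceil\frac2{\alpha(1-\alpha)}\right\rceil,\qquad L=2^JL_0,\qquad m=Lm_0+2\nu(2^J-1).$$

*Let $I(t)=L\Gamma\,t(1+t)^{m-m_0}$. There is a scheme on $Q_m$ with*

$$c\preceq I/\Gamma,\qquad g\preceq I,\qquad g(\tau)\ge(1-3L_0/s)\,I(\tau).$$

*Proof.* Begin with the product of $L_0$ copies of the scheme in Lemma 7. Then carry out $J$ rounds. In each round, multiply the current scheme by itself and apply Lemma 8 $\nu$ times. The result has $m$ variables. The two coefficientwise bounds follow by induction from (6), (7) and Lemma 8.

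For the last bound we may assume $3L_0<s$. For a scheme on $m'$ variables put

$$\theta=\frac{2c(\tau)}{(1+\tau)^{m'-1}},\qquad\gamma=\frac{g(\tau)}{(1+\tau)^{m'}}.$$

By (6) and (7), a product satisfies

$$\theta\le\theta_1+\theta_2,\qquad\gamma=\gamma_1(1-\theta_2)+\gamma_2(1-\theta_1).$$

Lemma 8 preserves $\gamma$ and multiplies $\theta$ by $1-\alpha(1-\alpha)$. So $\nu$ applications multiply $\theta$ by at most $e^{-2}<\frac14$.

The scheme of Lemma 7 has $\theta\le2/(m_0-1)\le1/s$ and $\gamma=\gamma_*:=\Gamma\tau(1+\tau)^{-m_0}$. By induction, the product of $l$ copies has $\theta\le l/s$ and $\gamma\ge l\gamma_*(1-(l-1)/s)$. A round multiplies $\gamma$ by $2(1-\theta)$ and at least halves $\theta$. At the end, therefore,

$$\gamma\ge L\gamma_*\left(1-\frac{L_0}s\right)\prod_{i\ge0}\left(1-2^{-i}\frac{L_0}s\right)\ge L\gamma_*\left(1-\frac{3L_0}s\right).\qquad\square$$

## 4 Amplifiers in series

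We adjoin $w$ new variables to a scheme. In degree $d$, an amplifier of level $k$ can then be used once for each monomial of degree $d-k$ in the new variables. The purpose of this section is to collect all these gains in one Lagrange polynomial.

LEMMA 10. *Let $n=m+w$ and $2\le d\le w$. Let $Y_1,\dots,Y_r$ be distinct amplifiers in a scheme on $Q_m$, with gains $g_i$ and levels $k_i$ satisfying $2\le k_i\le d$. Then*

$$\log\kappa(n,d)\ge\left[\Big(1-\frac dw\Big)^2-\frac r{\binom wd}\right]\sum_{i=1}^rg_i\binom w{d-k_i}.$$

We need two preparations. The first gives the order in which the monomials are visited.

LEMMA 11. *Let $U\subseteq\Omega$, where $|\Omega|=w$ and $|U|=d$, and let $0\le j<d$. Put $q=\binom{w-1}j-\binom{d-1}j+1$. There are $j$-subsets $S_1,\dots,S_q$ and $(j+1)$-subsets $T_2,\dots,T_q$ of $\Omega$ such that, with $T_1=U$,*

$$S_l\subseteq T_l,\qquad S_{l-1}\subseteq T_l\quad(l\ge2),\qquad S_{l'}\not\subseteq T_l\quad(l'>l).$$

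*In particular the sets $S_l$ are distinct.*

*Proof.* We use induction on $w$. If $j=0$ or $U=\Omega$, then $q=1$ and any $j$-subset of $U$ will do.

Otherwise choose $e\in\Omega\setminus U$. Take a sequence for $(\Omega\setminus\{e\},U,j)$, and let $S$ be its last $j$-set. Take a second sequence for $(\Omega\setminus\{e\},S,j-1)$. It has length $\binom{w-2}{j-1}$. Add $e$ to all its sets and append it to the first.

The second part now begins with the $T$-set $S\cup\{e\}$, which has $j+1$ elements and contains $S$. No $T$-set of the first part contains $e$, so none contains an $S$-set of the second part. The other conditions are inherited, and the lengths add up to $q$. □

As we move along such a sequence, earlier terms may interfere with the value being passed on. The second preparation shows that this costs at most a factor 2 in each step.

Given a list $\psi_1,\dots,\psi_N$ in $P_d$, call a point $a$ a *pivot* for $\psi_i$ if $\psi_i(a)=1$ and $\psi_l(a)=0$ for all $l>i$.

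LEMMA 12. *Suppose that $\psi_1,\dots,\psi_N$ have pivots $a_1,\dots,a_N$. Let $i(0)<i(1)<\dots<i(K)$ be indices. Suppose, for $1\le\mu\le K$, that $\psi_{i(\mu)}$ has a second pivot $a'_\mu$, and that*

$$\psi_{i(\mu-1)}(a_l)=0\qquad\text{for }i(\mu-1)<l\le i(\mu).\tag{9}$$

*Put $\rho_\mu=\psi_{i(\mu-1)}(a'_\mu)$. Then there is a Lagrange polynomial $\sum_lc_l\psi_l$ with $c_l=0$ for $l<i(0)$ and*

$$|c_{i(K)}|\ge2^{-K}|\rho_1\cdots\rho_K|.$$

*Proof.* For $\sigma\in\{0,1\}^K$, replace $a_{i(\mu)}$ by $a'_\mu$ whenever $\sigma_\mu=1$, and call the resulting points $b_1,\dots,b_N$. The matrix $(\psi_l(b_i))$ is triangular with unit diagonal. So the $\psi_l$ form a basis of $P_d$, and $\Delta(\{b_1,\dots,b_N\})\ne0$. The Lagrange polynomial of $b_{i(0)}$ has coefficients $c_l=0$ for $l<i(0)$, $c_{i(0)}=1$, and

$$c_i=-\sum_{l<i}c_l\psi_l(b_i)\qquad\text{for }i>i(0).\tag{10}$$

The coefficient $c_{i(\mu)}$ depends only on $\sigma_1,\dots,\sigma_\mu$. Put

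$$E_\mu=\sum_{\sigma_1,\dots,\sigma_\mu}(-1)^{\sigma_1+\dots+\sigma_\mu}c_{i(\mu)},\qquad E_0=1.$$

The value of $c_{i(\mu)}$ for $\sigma_\mu=0$, minus its value for $\sigma_\mu=1$, is

$$\sum_{l<i(\mu)}c_l\big(\psi_l(a'_\mu)-\psi_l(a_{i(\mu)})\big).$$

The term with $l=i(\mu-1)$ equals $\rho_\mu c_{i(\mu-1)}$. By (9) and (10), every other $c_l$ in this sum is zero if $\mu=1$, and is independent of $\sigma_{\mu-1}$ if $\mu>1$. Those terms contribute nothing to $E_\mu$, so $E_\mu=\rho_\mu E_{\mu-1}$. Since $E_K$ is a sum of $2^K$ terms, one of them is as large as claimed. □

*Proof of Lemma 10.* We may assume that the factor in square brackets is positive; call it $\beta$. Number the $Y_i$ in the order of the scheme, and split all other amplifiers into single points. Let $\Omega$ index the $w$ new variables, and write $\omega_S$ for the monomial belonging to $S\subseteq\Omega$. Points of $Q_n$ are written $(a,S)$.

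**(a) The route.** We choose distinct $d$-subsets $U_0,\dots,U_r$ of $\Omega$, starting with any $U_0$. Suppose that $U_0,\dots,U_{i-1}$ have been chosen. Put $j=d-k_i$, and apply Lemma 11 with $U=U_{i-1}$. The sequence has length at least $(1-d/w)^2\binom wj$. This is clear for $j=0$, and for $j\ge1$ it follows from

$$\binom{d-1}j\le\frac dw\binom{w-1}j,\qquad\binom{w-1}j=\Big(1-\frac jw\Big)\binom wj.$$

Call a $j$-set *blocked* if all $d$-sets containing it have already been chosen. By double counting, the number of blocked sets is at most

$$r\binom dj\Big/\binom{w-j}{d-j}=r\binom wj\Big/\binom wd.$$

Cut the sequence after its last unblocked set. Its length is then $q_i\ge\beta\binom wj>0$. Let $U_i$ be a new $d$-set containing $S_{q_i}$.

**(b) The functions.** Every function $\varphi$ below is a polynomial on $Q_m$ which vanishes on all cells before the one under discussion.

For a single point $a$ of level $k$, choose $\varphi_a\in P_k$ with $\varphi_a(a)=1$. For the origin this is the constant 1. Take the functions $\varphi_a\omega_S$ with $|S|\le d-k$, and associate with each the point $(a,S)$.

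For $Y=Y_i$, put $k=k_i$ and $j=d-k$. For $a\in Y$, choose $\varphi_a\in P_{k+1}$ which is 1 at $a$ and 0 on the rest of $Y$. Take the functions $\varphi_a\omega_S$ with $|S|<j$, again associated with $(a,S)$.

For distinct $a,b\in Y$, choose $\varphi_{ab}\in P_k$ which is 1 at $a$ and 0 at $b$. Its value at a point $e\in Y$ is $[be]/[ba]$, so

$$|\varphi_{yu}(z)\,\varphi_{zv}(y)|=\mathcal R(Y).\tag{11}$$

Interchanging $(y,u)$ with $(z,v)$ if necessary, we may assume $|\varphi_{yu}(z)|\ge\mathcal R(Y)^{1/2}$. For each $j$-set $S$, take the two functions $\varphi_{ab}\omega_S$ and $\varphi_{ba}\omega_S$, associated with $(a,S)$ and $(b,S)$ respectively. Here $\{a,b\}=\{z,v\}$ if $S$ is a set $S_l$ of the sequence for $Y_i$ with $l$ even, and $\{a,b\}=\{y,u\}$ otherwise. Put

$$y_l=y,\quad\chi_l=\varphi_{yu}\omega_{S_l}\quad(l\text{ odd}),\qquad\qquad y_l=z,\quad\chi_l=\varphi_{zv}\omega_{S_l}\quad(l\text{ even}).$$

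The functions $\chi_l$ are defined for $l\le q_i$, and the points $y_l$ for all $l$.

All the functions we have taken lie in $P_d$. By Lemma 5, a cell $C$ has contributed $\dim F_d(C\times Q_w)$ of them. By (5) their total number is $N$.

**(c) The order.** List the functions cell by cell, and within a cell by increasing $|S|$. In the first cell, put $\omega_{U_0}$ last. In $Y_i$, put $\chi_1,\dots,\chi_{q_i}$ last, in this order. Finally, for each $i\ge1$, move $\omega_{U_i}$ from the first cell to the position just after the functions of $Y_i$.

Each associated point $(a,S)$ is a pivot. Indeed, functions from later cells vanish at $a$. A later function from the same cell either has a monomial that vanishes at $S$, or has the same monomial and a factor that vanishes at $a$. Moreover, $\omega_{U_i}$ vanishes at every associated point except its own, because $|S|<d$ for all associated points outside the first cell.

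**(d) The chain.** We apply Lemma 12 to the subsequence

$$\omega_{U_0},\quad\text{the }\chi_l\text{ of }Y_1,\quad\omega_{U_1},\quad\dots,\quad\text{the }\chi_l\text{ of }Y_r,\quad\omega_{U_r}.$$

The function $\chi_l$ of $Y_i$ has the second pivot $(y_l,T_l)$. It equals 1 there, the later $\chi_{l'}$ of $Y_i$ vanish by Lemma 11, and functions from later cells vanish on $Y_i\times Q_w$. The functions $\omega_{U_{i'}}$ with $i'\ge i$ vanish too, since either $T_l=U_{i-1}$ or $|T_l|=d-k_i+1<d$.

The function $\omega_{U_i}$, $i\ge1$, has the second pivot $(y_{q_i+1},U_i)$. It is followed only by functions from cells after $Y_i$ and by other $\omega_{U_{i'}}$, and all of these vanish there.

Condition (9) holds for each $\omega_{U_i}$ by the last observation in (c). A function $\chi_l$ is followed immediately by the next member of the subsequence. The first pivot of that member is $(y_{l+1},S_{l+1})$ or $(0,U_i)$, and $\chi_l$ vanishes at both. So (9) holds throughout.

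**(e) The gain.** The passage from $\omega_{U_{i-1}}$ to $\omega_{U_i}$ has $q_i+1$ steps. The corresponding numbers $\rho_\mu$ are

$$1,\quad\varphi_{yu}(z),\quad\varphi_{zv}(y),\quad\varphi_{yu}(z),\quad\dots$$

By (11), their product has absolute value at least $\mathcal R(Y_i)^{q_i/2}\ge4^{q_i}2^{g_iq_i}$. Since $2^{q_i+1}\le4^{q_i}$, Lemma 12 gives a Lagrange polynomial $p$ in which the coefficient of $\omega_{U_r}$ has absolute value at least $2^{\sum_ig_iq_i}$.

This coefficient equals $p(0,U_r)$. Indeed, the functions before $\omega_{U_0}$ have coefficient zero, and all remaining functions except $\omega_{U_r}$ vanish at $(0,U_r)$. Thus $\log\kappa(n,d)\ge\sum_ig_iq_i$, and (a) completes the proof. □

## 5 Lower bound of $W$

We first combine Lemmas 9 and 10. Lemma 9 controls the value $g(\tau)$, whereas Lemma 10 involves the coefficients of $g$. To pass between the two, we use the standard fact that the largest probability in a binomial distribution with variance $\sigma^2$ is within absolute constant factors of $(1+\sigma^2)^{-1/2}$.

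LEMMA 13. *Take the parameters of Lemma 9 with $\alpha=(d-1)/(n-m_0)$, and assume that $w=n-m$ satisfies $2\le d\le w$. Put*

$$A=L\Gamma\binom{n-m_0}{d-1}.$$

*Let $Z$ be the number of elements that a random $(d-1)$-subset of an $(n-m_0)$-set has in a fixed subset of size $w$. Let $j_0\ge0$, and let $r$ be the number of amplifiers with level between $2$ and $d-j_0$. Then*

$$\log\kappa(n,d)\ge\left[\Big(1-\frac dw\Big)^2-\frac r{\binom wd}\right]\left[\Pr(j_0\le Z\le d-2)-C_0\frac{L_0}s\sqrt{\frac nw}\right]A,\tag{12}$$

*provided the first bracket is positive. Here $C_0$ is an absolute constant.*

*Proof.* Since $I[d-j]=L\Gamma\binom{m-m_0}{d-1-j}$, we have

$$I[d-j]\binom wj=A\Pr(Z=j).$$

Let $\pi(l)=\max_j\binom lj\tau^j(1+\tau)^{-l}$ be the largest probability in the binomial distribution with parameters $l$ and $\alpha$. For $l=n-m_0$ the mean is the integer $d-1$, and the maximum is attained there. The polynomial $I-g$ has nonnegative coefficients, so

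$$\sum_j(I-g)[d-j]\binom wj\le\tau^{-d}\big(I(\tau)-g(\tau)\big)(1+\tau)^w\pi(w)\le\frac{3L_0}s\cdot\frac{\pi(w)}{\pi(n-m_0)}\,A.$$

The quotient $\pi(w)/\pi(n-m_0)$ is $O(\sqrt{n/w})$. Hence $\sum_{j=j_0}^{d-2}g[d-j]\binom wj$ is at least $A$ times the second bracket in (12). Now apply Lemma 10. □

The variable $Z$ is hypergeometric, and we shall use that

$$\mathrm EZ=\frac{(d-1)w}{n-m_0},\qquad\operatorname{Var}Z\le\mathrm EZ,\qquad\Pr(Z=d-1)\le\Big(\frac w{n-m_0}\Big)^{d-1}.\tag{13}$$

THEOREM 14. *Let $1\le d\le n-2$ and $D=\binom{n-1}d$.*

*(i) There are absolute positive constants $c_1,c_2,n_0$ such that, for $n\ge n_0$,*

$$c_1D\log D\le\log W(n,d)\le c_2D\log D.$$

*(ii) If $n\to\infty$ and $\min(d,n-d)=o(n)$, then $\log W(n,d)=(\frac12+o(1))D\log D$.*

*Proof.* The upper bounds are in Theorem 4. Lemma 2 gives $\log W\ge\log\kappa-n$, and $n=o(D\log D)$. So it is enough to prove the lower bounds for $\log\kappa$. By Lemma 3 we may assume $d\le(n-1)/2$.

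**The case $d=1$.** By [Alon and Vu, 1997], there is for every $n$ an invertible $n\times n$ matrix of zeros and ones whose inverse has an entry of absolute value $n^{(1/2+o(1))n}$. Let $B$ consist of its rows and the origin. The entries of the inverse are values of Lagrange polynomials of $B$ at unit vectors. This gives the required bound.

**The case $2\le d=o(n)$.** Fix $0<\varepsilon<1/10$, and put $\lambda=\log(n/d)$, which tends to infinity. Implied constants in this case may depend on $\varepsilon$. Let $s$ be the largest power of two not exceeding $n/(d\lambda)$. Then

$$m_0=\Theta\Big(\frac n{d\lambda}\Big),\qquad\Gamma=\big(\tfrac12+o(1)\big)m_0\lambda,\qquad\nu=O(n/d)=O(\lambda m_0).$$

Put $L^*=(1-\varepsilon)n/m_0=\Theta(d\lambda)$. Let $J$ be the largest nonnegative integer with $2^J\lambda^2\le L^*$, or $J=0$ if there is none. Let $L_0=\lfloor L^*/2^J\rfloor$. Then $L_0\to\infty$ and $L_0\le2\lambda^2$, so

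$$L=(1-o(1))L^*,\qquad L_0/s\to0.$$

The number of variables spent on merging is $2\nu(2^J-1)\le2\nu L^*/\lambda^2=O(n/\lambda)$. Therefore $w=(\varepsilon+o(1))n$.

We apply Lemma 13 with $j_0=\lfloor\varepsilon^2d\rfloor$, and estimate the three factors in (12) for large $n$.

The bound on $c$ in Lemma 9 gives

$$r\le L\sum_{i\le d-j_0-1}\binom ni\le2L\Big(\frac{2d}n\Big)^{j_0+1}\binom nd.$$

Also $\binom wd\ge(\varepsilon/2)^d\binom nd$. Consequently

$$r\Big/\binom wd\le2^{\,O(d)+\log\lambda-(\lambda-1)\varepsilon^2d}\to0,$$

and the first bracket is $1-o(1)$.

By (13), $\Pr(Z=d-1)\le\varepsilon+o(1)$. If $j_0=0$, then $\Pr(Z<j_0)=0$. If $j_0\ge1$, then $d\ge\varepsilon^{-2}$, so $\mathrm EZ\ge\varepsilon d/2\ge1/(2\varepsilon)$ and $j_0\le\mathrm EZ/2$. Chebyshev's inequality then gives $\Pr(Z<j_0)\le4/\mathrm EZ\le8\varepsilon$. Thus the second bracket is at least $1-9\varepsilon-o(1)$.

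Finally,

$$\binom{n-m_0}{d-1}\ge\Big(1-\frac{m_0d}n\Big)\binom n{d-1}\ge(1-o(1))\frac dn\,D,$$

while $L\Gamma=\frac12(1-\varepsilon+o(1))n\lambda$ and $\log D=(1+o(1))d\lambda$. Hence $A\ge\frac12(1-\varepsilon-o(1))D\log D$.

Since $\varepsilon$ was arbitrary, (ii) follows.

**The case $d/n\to\alpha_0\in(0,\frac12]$.** Fix a power of two $s\ge\max(16,4C_0)$, and take $L_0=1$ and $j_0=0$. Now $m_0$ and $\Gamma$ are constants, and $\nu$ is bounded. Choose $J$ as large as possible subject to $m\le d/2$. Then $L$ and $m$ are both at least a positive constant times $n$, and

$$w\ge\tfrac34n,\qquad w\ge\tfrac32d.$$

We have $r\le2^m\le2^{d/2}$ and $\binom wd\ge(3/2)^d$. So the first bracket in (12) is at least $\frac19-o(1)$. By (13), the second is at least $\frac12-o(1)$. Furthermore,

$$\binom{n-m_0}{d-1}\Big/D\to\alpha_0(1-\alpha_0)^{m_0-2}>0.$$

Hence $A$ is at least a positive constant times $nD$. Since $\log D\le n$, the ratio $\log\kappa/(D\log D)$ has a positive lower limit.

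**Uniformity.** If the lower bound in (i) failed, there would be a sequence of pairs $(n,d)$ with $n\to\infty$, $d\le(n-1)/2$ and $\log\kappa/(D\log D)\to0$. Along a subsequence, $d/n$ would converge to a point of $[0,\frac12]$. Each possible limit is excluded by the cases above. □

COROLLARY 15. *We have*

$$\max_{0\le d\le n}\log W(n,d)=\Theta(\sqrt n\,2^n),$$

*and this order of magnitude is attained at $d=\lfloor n/2\rfloor$.*

*Proof.* For every $d$ we have $D=O(2^n/\sqrt n)$, so (4) gives the upper bound. For $d=\lfloor n/2\rfloor$ we have $D=\Theta(2^n/\sqrt n)$, and Theorem 14 gives the lower bound. □

## 6 The number of iterations

The running time of the perceptron algorithm is closely tied to the size of the weights. The upper bound in the next lemma is the argument of [Novikoff, 1962].

LEMMA 16. *If $f$ has order at most $d$, then*

$$W(f,d)^2/N\le i_{\min}(f,d)\le i_{\max}(f,d)\le N^2\,W(f,d)^2.$$

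*Proof.* Identify polynomials with their coefficient vectors, and let $p_i$ be the vector after $i$ iterations. Each added vector has squared length at most $N$ and nonpositive inner product with the current vector. Hence $\|p_i\|^2\le iN$. The final vector is integral and represents $f$, which gives the first inequality.

Let $p^*$ be an integer representation attaining $W(f,d)$. Each iteration increases the inner product with $p^*$ by at least 1. So

$$i^2\le\|p_i\|^2\|p^*\|^2\le iN\cdot N\,W(f,d)^2,$$

which gives the last inequality. □

THEOREM 17. *Let $1\le d\le n-2$. Let $T(n,d)$ be either the maximum of $i_{\min}(f,d)$ or the maximum of $i_{\max}(f,d)$, taken over all $f$ of order at most $d$. Then, uniformly in $d$ as $n\to\infty$,*

$$T(n,d)=W(n,d)^{2+o(1)}=D^{\Theta(D)}.$$

*If $\min(d,n-d)=o(n)$, then $T(n,d)=D^{(1+o(1))D}$.*

*Proof.* By Lemma 16, $\log T(n,d)=2\log W(n,d)+O(n)$. Now apply Theorem 14, recalling that $n=o(D\log D)$. □

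For large $n$ and $d=\lfloor n/2\rfloor$, there is thus a function of order at most $d$ on which the algorithm makes $2^{\Omega(\sqrt n\,2^n)}$ corrections, even with the most favourable choice of examples. This exceeds $2^{2^n}$, the number of all Boolean functions of $n$ variables.

*Remark.* Theorem 14, Corollary 15 and Theorem 17 hold also for bipolar inputs, where $x_S$ is replaced by $\prod_{i\in S}(2x_i-1)$. Passing from either basis to the other, and clearing denominators, multiplies the largest coefficient by at most $2^dN\le4^n$. The proof of Lemma 16 is unchanged. Likewise, the estimates are unaffected if weight is measured by the sum of the absolute values of the coefficients, as in [Podolskii, 2013].
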